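\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\noise}{\bm{\varepsilon}}

\title{How Much Flow Does Network Lasso Need: The Vector Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

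\begin{document}
\maketitle

\begin{abstract}
The network Lasso (nLasso) is known to learn a clustered graph signal with $p$ coordinates
if each coordinate admits network flows of strength $L>\sqrt p$. We determine when the factor
$\sqrt p$ is needed. For flows that serve a partition shared by all coordinates, $L>1$ is enough.
If each coordinate has its own partition, the threshold for exact recovery is precisely $p-1+\sqrt p$,
and for $1\le L\le p-1$ the worst-case relative error has order $\min\{1,\sqrt p/L\}$.
This dependence on the dimension shows only on very large graphs. On $N$ nodes, a strength of order
$\sqrt{\log N}\log\log N$ gives a small relative error in every dimension, and order
$\min\{\sqrt p,\sqrt{\log N}\}$ is necessary.
\end{abstract}

\section{Introduction}

Many datasets come with a graph whose edges join similar data points. The label of a data point is
often a vector, such as a list of $p$ attributes of a user in a social network, and the labels
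then form a vector-valued graph signal. The network Lasso (nLasso) \cite{HLB} estimates this
signal from its values at a few nodes by penalizing the Euclidean lengths of its differences along the edges.

For scalar signals, nLasso is accurate if the sampled nodes can send a flow of $L>1$ times
the edge weight across each cluster boundary \cite{JTM}. Tran, Basirian and Jung \cite{TBJ} treat vector
signals by using one flow for each coordinate, and they require $L>\sqrt p$. The same requirement
appears for localized regression \cite{JT}. These results, like the later analysis of general norm
penalties in \cite{STZJ}, use one partition for all coordinates. However, different attributes
usually cluster the nodes in different ways, and it is natural to ask that the flow for
a coordinate serve only the boundary of that coordinate. Group penalties are known to lose their
advantage when supports differ. This has been observed for sparse recovery \cite{BF}, for regression with Gaussian designs \cite{OWJ}
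and for denoising fully labelled graphs \cite{VLKC}. We are not aware of earlier bounds on the flow
needed to make up for this loss.

In this paper, we show that the factor $\sqrt p$ can be deleted for a shared partition, but that it is the true order
of the required flow for coordinate-wise partitions. In the second case, exact recovery has the sharp threshold
$p-1+\sqrt p$. Our main contribution is an example on at most $N$ nodes for which, with any tuning, the relative error is at least
a constant times
\begin{equation}\label{eq:eta}
\eta:=\min\Big\{1,\ \frac{\sqrt{\min\{p,\ L+\log N\}}}{L}\Big\},
\qquad 1\le L\le\min\{p-1,N-2\},
\end{equation}
together with upper bounds showing that it is essentially the worst case. The upper bounds match \eqref{eq:eta} if $N$ is unrestricted,
if $L\ge 6\log N$, or if the jumps of the signal have comparable lengths. For arbitrary signals, they determine the
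flow needed for a small relative error up to a factor $\log\log N$.

\section{Problem Formulation}

Let $\mathcal G=(\V,\E)$ be an undirected graph with edge weights $W_e>0$ and at most $N$ nodes, where $N\ge3$.
We orient each edge $e=\{i,j\}$ arbitrarily and write $\Delta_e\vz:=\vz[i]-\vz[j]$ for a scalar or vector signal $\vz$.
Its total variation (TV) over $\D\subseteq\E$ is
\[
\|\vz\|_{\D}:=\sum_{e\in\D}W_e\|\Delta_e\vz\|_2 .
\]
The restriction of a vector $\vv$ to a set $S$ of coordinates is $\vv_S$, the standard basis vectors are $\ve_k$,
and $\log$ is the natural logarithm.

The true signal $\vx:\V\to\mathbb R^p$ is observed through $\vy[i]=\vx[i]+\noise[i]$ on a sampling set
$\M\subseteq\V$. As in \cite{TBJ}, nLasso returns
\begin{equation}\label{eq:nlasso}
\hat\vx\in\argmin_{\vv:\V\to\mathbb R^p}\ \sum_{i\in\M}\|\vv[i]-\vy[i]\|_1+\lambda\|\vv\|_{\E}.
\end{equation}
Our upper bounds use $\lambda=1/K$, with the constant $K$ introduced below, and measure the noise by
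\[
B:=K\sum_{i\in\M}\|\noise[i]\|_1 .
\]
Comparing the objective at $\hat\vx$ and at $\vx$ shows that the error $\vz:=\hat\vx-\vx$ then satisfies
\begin{equation}\label{eq:basic}
\|\hat\vx\|_\E+K\sum_{i\in\M}\|\vz[i]\|_1\le\|\vx\|_\E+2B .
\end{equation}
Without noise, the relative error $\|\vz\|_\E/\|\vx\|_\E$ is therefore never larger than $2$.

The boundary $\partial\F$ of a partition $\F$ of $\V$ is the set of edges between different clusters.
Suppose that $\vx$ is constant on each cluster and that, for some $\rho>1$,
\begin{equation}\label{eq:ncc}
\rho\|\vv\|_{\partial\F}\le\|\vv\|_{\E\setminus\partial\F}+K\sum_{i\in\M}\|\vv[i]\|_2
\quad\text{for all }\vv:\V\to\mathbb R^p .
\end{equation}
Under this network compatibility condition (NCC), \cite[Theorem 2]{TBJ} gives
$\|\hat\vx-\vx\|_\E\le(1+4/(\rho-1))B$. By \cite[Lemma 4]{TBJ}, the NCC holds with $\rho=L/\sqrt p$ if there are flows
of strength $L$. Such a flow carries $LW_e\,\mathrm{sign}(\Delta_e f)$ across each boundary edge and at most $W_e$
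across each other edge. Its sources and sinks lie in $\M$ and have size at most $K$. One is required for every scalar signal $f$.

We allow every coordinate $x_k$ of $\vx$ to have its own partition, namely the one into its level sets. We write
\[
\partial_k:=\{e:\Delta_ex_k\ne0\},\qquad \partial:=\bigcup_{k=1}^p\partial_k,\qquad
S_e:=\{k:e\in\partial_k\},\qquad \ell_e:=\|\Delta_e\vx\|_2 ,
\]
and call $\ell_e$ the jump length of $e$. Each $\partial_k$ may be a small part of $\E$ even if $\partial=\E$.

\section{How Much Flow is Needed?}

We begin by imposing the scalar NCC on each coordinate separately.

\begin{definition}\label{def}
An edge set $\D$ is $(K,L)$-compatible, where $K,L>0$, if
\begin{equation}\label{eq:comp}
L\|f\|_\D\le\|f\|_{\E\setminus\D}+K\sum_{i\in\M}|f[i]|\quad\text{for all }f:\V\to\mathbb R .
\end{equation}
The coordinate-wise NCC holds with constants $K,L$ if each of $\partial_1,\dots,\partial_p$ is $(K,L)$-compatible.
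\end{definition}

Flows of strength $L$ make a boundary $(K,L)$-compatible, by \cite[Lemma 4]{TBJ} with $p=1$.
Compatibility is preserved when we shrink $\D$ or decrease $L$. Hence the flow hypothesis of \cite{TBJ}
implies the coordinate-wise NCC. All our upper bounds come from inserting suitable nonnegative signals into the following lemma.

\begin{lemma}\label{lem:end}
If the boundary $\partial\F$ of a partition is $(K,L)$-compatible, then every $f:\V\to\mathbb R_+$ satisfies
\begin{equation}\label{eq:end}
L\sum_{e\in\partial\F}W_e\sum_{i\in e}f[i]\le\|f\|_{\E\setminus\partial\F}+K\sum_{i\in\M}f[i].
\end{equation}
Under the coordinate-wise NCC, every $\vf:\V\to\mathbb R_+^p$ satisfies
\begin{equation}\label{eq:test}
L\sum_{e\in\partial}W_e\sum_{i\in e}\sum_{k\in S_e}f_k[i]
\le\sum_{e\in\E}W_e\sum_{k\notin S_e}|\Delta_ef_k|+K\sum_{i\in\M}\|\vf[i]\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
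Apply \eqref{eq:comp} to the product of $f$ with the indicator of one cluster. Summing over the clusters gives
\eqref{eq:end}. Summing \eqref{eq:end} for $f_k$ and $\partial_k$ over $k$ gives \eqref{eq:test}.
\end{proof}

Our first result identifies the flow strength above which the error is caused by the noise alone.

\begin{theorem}\label{thm:exact}
Let $\hat\vx$ be any solution of \eqref{eq:nlasso} with $\lambda=1/K$, and put $L_p:=p-1+\sqrt p$.
\begin{enumerate}
\item[(a)] If $\vx$ is constant on the clusters of a partition whose boundary is $(K,L)$-compatible with $L>1$, then
$\|\hat\vx-\vx\|_\E\le(1+4/(L-1))B$. For all $p$ and $L>1$, this constant is attained.
\item[(b)] If the coordinate-wise NCC holds with $L>L_p$, then
\[
\|\hat\vx-\vx\|_\E\le\frac{2(L+1)}{L-L_p}\,B .
\]
For every $L<L_p$, there is a noiseless instance that satisfies the coordinate-wise NCC with this $L$
and on which no solution, for any $\lambda>0$, has $\|\hat\vx-\vx\|_\E=0$.
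\end{enumerate}
\end{theorem}
\begin{proof}
(a) Inserting $f[i]=\|\vv[i]\|_2$ into \eqref{eq:end} gives \eqref{eq:ncc} with $\rho=L$, and hence the bound.

For equality, join nodes $u$ and $v$ by an edge of weight $b:=2K/(L-1)$. Attach sampled leaves to both, using edges of weight
at most $K$, with total weight $K+b$ at $u$ and $Lb$ at $v$. Let $\vx$ equal $\mathbf0$ on $u$ and its leaves,
and $\ve_1$ on $v$ and its leaves. The leaves have correct labels, and $u$ is sampled with the wrong label $\ve_1$, so $B=K$.
Since $Lb=K+(K+b)$, the triangle inequality gives \eqref{eq:comp} for $\D=\{\{u,v\}\}$.
If a signal has first coordinates $t$ at $u$ and $t'$ at $v$, then $K$ times its objective is at least
\[
K|t-1|+(K+b)|t|+b|t-t'|+Lb|t'-1|\ge K+b .
\]
Changing $\vx[u]$ to $\ve_1$ attains this value. The error of this solution is $K+2b=(1+4/(L-1))B$.

(b) On the edges $e=\{i,j\}\in\partial$, we use $|\Delta_ef_k|\le f_k[i]+f_k[j]$ in \eqref{eq:test} and obtain
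\begin{equation}\label{eq:test2}
\sum_{e\in\partial}W_e\sum_{i\in e}\Big((L+1)\sum_{k\in S_e}f_k[i]-\|\vf[i]\|_1\Big)
\le\sum_{e\notin\partial}W_e\|\Delta_e\vf\|_1+K\sum_{i\in\M}\|\vf[i]\|_1 .
\end{equation}
Put $\Lambda:=L+1-p>\sqrt p$ and
\[
H:=\|\vz\|_{\E\setminus\partial}+K\sum_{i\in\M}\|\vz[i]\|_1,\qquad
H':=\sum_{e\in\partial}W_e\sum_{i\in e}\|\vz_{S_e}[i]\|_1 .
\]
For $e\in\partial$ we have $\|\Delta_e\hat\vx\|_2\ge\ell_e-\|(\Delta_e\vz)_{S_e}\|_1$, so \eqref{eq:basic} gives $H\le2B+H'$.
Choose
\[
f_k[i]:=\Lambda|z_k[i]|+\|\vz[i]\|_1 .
\]
Then $\|\vf[i]\|_1=(L+1)\|\vz[i]\|_1$ and $\|\Delta_e\vf\|_1\le(L+1)\sqrt p\,\|\Delta_e\vz\|_2$.
As $S_e\neq\emptyset$, the bracket in \eqref{eq:test2} is at least $(L+1)\Lambda\|\vz_{S_e}[i]\|_1$.
Thus $\Lambda H'\le\sqrt p\,H$, and so $H\le2\Lambda B/(\Lambda-\sqrt p)$.
The choice $f_k[i]:=\|\vz[i]\|_2$ for all $k$ in \eqref{eq:test2} gives $\Lambda\|\vz\|_\partial\le pH$. Therefore
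\[
\|\vz\|_\E\le(1+p/\Lambda)H\le 2(L+1)B/(L-L_p).
\]

For the converse, consider a star with an unsampled centre $c$ and sampled leaves $0,1,\dots,d$, where $d\le p$.
The edge to leaf $0$ has weight $a$ and the others have weight $1$. Let $\vx[c]=\vx[0]=\mathbf0$ and $\vx[k]=\ve_k$ for $1\le k\le d$.
Then $\partial_k=\{\{c,k\}\}$, and the remaining edges have total weight $L':=d-1+a$. Since
\[
L'|f[c]-f[k]|\le L'|f[k]|+\sum_{l\ne k}W_{\{c,l\}}\big(|f[c]-f[l]|+|f[l]|\big),
\]
the coordinate-wise NCC holds with both constants equal to $L'$. Given $L<L_p$, take $d=p$ and $0<a<\sqrt p$ with $L'\ge L$.
Moving the value at $c$ in the direction $(1,\dots,1)/\sqrt p$ changes the TV at the rate $a-\sqrt p<0$ and leaves the loss unchanged.
So neither $\vx$ nor any translate of $\vx$ solves \eqref{eq:nlasso}.
\end{proof}

Part (a) parallels the fact that the scalar and the joint null space properties of a real matrix are equivalent \cite{LL}.
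The star is a graph analogue of the diagonal example in \cite{BF}. It excludes exact recovery, but its error is small when $d$ is large.
We now show that a constant fraction of the TV can be lost as long as $L\le\sqrt p$.

\begin{theorem}\label{thm:lower}
Let $1\le L\le\min\{p-1,N-2\}$. There is an instance on a connected graph with unit weights and at most $N$ nodes
in which all edges have the same positive jump length, the coordinate-wise NCC holds with $L$ and some $K$, and
every solution of \eqref{eq:nlasso}, for every $\lambda>0$ and any noise (including none), satisfies
\[
\|\hat\vx-\vx\|_\E\ge\frac{\eta}{100}\,\|\vx\|_\E ,
\]
with $\eta$ as in \eqref{eq:eta}.
\end{theorem}
\begin{proof}
\emph{A perturbation bound.} Suppose that $\ell_e=\ell>0$ for all $e$. Let $\vxi$ be a signal that vanishes on $\M$ and satisfies
$\|\Delta_e\vxi\|_2\le\delta\ell$ for all $e$, where $0<\delta\le1/2$. We claim that
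\begin{equation}\label{eq:pert}
\|\hat\vx-\vx\|_\E\ge\big(\|\vx\|_\E-\|\vx+\vxi\|_\E\big)/(4\delta).
\end{equation}
Write $\vu(\va):=\va/\|\va\|_2$ and $\vu(\mathbf0):=\mathbf0$, so that
$\|\vu(\va')-\vu(\va)\|_2\le2\|\va'-\va\|_2/\|\va\|_2$ for $\va\ne\mathbf0$.
With $\va=\Delta_e\vx$, $\va'=\Delta_e\hat\vx$ and $\vh=\Delta_e\vxi$, we have $\|\va+s\vh\|_2\ge\ell/2$ for $s\in[0,1]$. Hence
\begin{align*}
\big(\|\va'+\vh\|_2-\|\va'\|_2\big)-\big(\|\va+\vh\|_2-\|\va\|_2\big)
&=\int_0^1\langle\vu(\va'+s\vh)-\vu(\va+s\vh),\vh\rangle\,ds\\
&\le4\delta\|\va'-\va\|_2 .
\end{align*}
Adding $\vxi$ does not change the loss, so $\|\hat\vx+\vxi\|_\E\ge\|\hat\vx\|_\E$. Summing over the edges proves \eqref{eq:pert}.

\emph{A stack of hypercubes.} For integers $d,T$ with $4\le d\le p$ and $1\le T\le\sqrt d/2$, let
\[
\V:=\Big\{(\omega,t)\in\{-1,1\}^d\times\{0,\dots,T\}:\ \textstyle\prod_k\omega_k=(-1)^t\Big\}.
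\]
Join $(\omega,t)$ to $(\omega',t-1)$ if $\omega$ and $\omega'$ differ in exactly one coordinate.
Any two consecutive layers form a hypercube. Let $\M$ be the layer $t=0$, and let $\vx[(\omega,t)]:=\omega$, padded with zeros.
All jump lengths equal $2$.

Fix $k\le d$ and a scalar signal $f$, and let $A_t$ be the sum of $|f|$ over layer $t$.
Between two consecutive layers, $\partial_k$ is a perfect matching and the other edges form a $(d-1)$-regular bipartite graph.
The TV of $f$ over the latter edges is at least $(d-1)|A_t-A_{t-1}|$. It follows that
$(d-1)A_t\le(d-1)A_0+\|f\|_{\E\setminus\partial_k}$ for all $t$, and
\[
(d-1)\|f\|_{\partial_k}\le(d-1)\sum_{t=1}^T(A_t+A_{t-1})\le2T\big(\|f\|_{\E\setminus\partial_k}+(d-1)A_0\big).
\]
So the coordinate-wise NCC holds with $K=d-1$ and any $L\le(d-1)/(2T)$.

We shrink the layers gradually, by $\vxi[(\omega,t)]:=-\alpha t\,\omega$ with $\alpha:=T/d$.
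An edge $e$ between layers $t-1$ and $t$ has
$\|\Delta_e\vxi\|_2^2=\alpha^2((2t-1)^2+d-1)\le2T^2/d$, so we may take $\delta=T/\sqrt{2d}$.
Since $2-\alpha(2t-1)\ge3/2$,
\[
\|\Delta_e(\vx+\vxi)\|_2=\sqrt{(2-\alpha(2t-1))^2+(d-1)\alpha^2}\le2-\alpha(2t-1)+d\alpha^2/3 .
\]
The average of the right side over $t=1,\dots,T$ is $2(1-T^2/(3d))$. By \eqref{eq:pert}, the relative error is at least
\begin{equation}\label{eq:cube}
\frac{T^2/(3d)}{4T/\sqrt{2d}}\ge\frac{T}{9\sqrt d}.
\end{equation}

\emph{Choice of parameters.} Let $d:=\min\{p,\lfloor\log_4N\rfloor\}$, so that $\min\{p,L+\log N\}\le L+1.4(d+1)$.
If $d\ge4L$, then $\eta\le\sqrt2\min\{1,\sqrt d/L\}$. We use the stack with
\[
T:=\big\lfloor\min\{(d-1)/(2L),\sqrt d/2\}\big\rfloor\ge\tfrac3{16}\min\{d/L,\sqrt d\}.
\]
It has $(T+1)2^{d-1}\le4^d\le N$ nodes, and \eqref{eq:cube} is at least $\eta/100$.

If $d<4L$, then $\eta\le3/\sqrt L$. We use the star from the proof of Theorem~\ref{thm:exact}, without leaf $0$ and with
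$d':=\lceil L\rceil+1\le3L$ leaves. Take $\vxi[c]:=(\ve_1+\dots+\ve_{d'})/(2d')$ and $\delta=1/(2\sqrt{d'})$.
Every jump length drops from $1$ to $\sqrt{1-3/(4d')}\le1-3/(8d')$. By \eqref{eq:pert}, the relative error is at least
$3/(16\sqrt{d'})\ge\eta/100$.
\end{proof}

In the stack, each coordinate has two clusters, and its boundary contains a fraction $1/d$ of the edges.
For $L>1$, running a scalar nLasso on each coordinate recovers $\vx$ exactly from noiseless labels, by Theorem~\ref{thm:exact}(a).
The error is thus due to the Euclidean coupling of the coordinates. The proof applies to any loss that involves only
the sampled nodes, including the squared loss.

The stack exploits the gap between $\ell_1$ and $\ell_2$ on the hypercube, familiar from Enflo's work \cite{Enflo}, and it has
exponentially many nodes. Our second main contribution is that no much smaller graph behaves as badly.
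For this we need two consequences of \eqref{eq:test} that do not involve $p$. The first uses the classical Mazur map from
$\ell_2$ to $\ell_1$ (see \cite[Chapter 9]{BL}).

\begin{lemma}\label{lem:mazur}
Under the coordinate-wise NCC, every $\vv:\V\to\mathbb R^p$ satisfies, with $0/0:=0$,
\[
L\sum_{e\in\partial}W_e\sum_{i\in e}\frac{\|\vv_{S_e}[i]\|_2^2}{\|\vv[i]\|_2}\le3\|\vv\|_\E+K\sum_{i\in\M}\|\vv[i]\|_2 .
\]
\end{lemma}
\begin{proof}
The map $\mu(\va):=(a_k^2/\|\va\|_2)_{k=1}^p$ is continuous and $\|\mu(\va)\|_1=\|\va\|_2$.
At $\va\ne\mathbf0$, its derivative in a direction $\vh$ has $\ell_1$-norm at most
$(2\sum_k|a_kh_k|+|\langle\va,\vh\rangle|)/\|\va\|_2\le3\|\vh\|_2$.
So $\|\mu(\va)-\mu(\va')\|_1\le3\|\va-\va'\|_2$. Insert $\vf[i]:=\mu(\vv[i])$ into \eqref{eq:test}.
\end{proof}

To make use of Lemma~\ref{lem:mazur}, we need a slowly varying signal of small norm that has a sizeable component along
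every jump of a given length. We take the error made by a Lipschitz estimator of $\vx[i]$ under artificial Gaussian noise.
This error is small because $\vx$ has at most $N$ values. By Le Cam's two-point argument, it cannot be too small along a jump.
The estimator comes from Kirszbraun's theorem \cite{Kir}: a Lipschitz map from a subset of Euclidean space $\mathbb R^p$ to $\mathbb R^p$
extends to all of $\mathbb R^p$ with the same Lipschitz constant.

\begin{lemma}\label{lem:scale}
Assume the coordinate-wise NCC, and put $r:=\sqrt{\log N}$ and $C_1:=192\cdot1024$.
Let $\sigma>0$ and $\phi:\V\to\mathbb R_+$, and write $\phi_e:=\min_{i\in e}\phi[i]$. Then
\[
\frac Lr\sum_{e:\ \sigma/2\le\ell_e\le\sigma}W_e\ell_e\phi_e
\le C_1\Big[\sum_{e\in\partial}W_e\phi_e\min\{\ell_e,\sigma r\}+\sigma r\Big(\|\phi\|_\E+K\sum_{i\in\M}\phi[i]\Big)\Big].
\]
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the set of $\vh\in\mathbb R^p$ with
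$\langle\vh,\vx[i]-\vx[j]\rangle\le4r\|\vx[i]-\vx[j]\|_2$ for all $i,j\in\V$.
A standard Gaussian vector $\vg$ satisfies $\mathbb P(\vg\notin\mathcal B)\le N^2\exp(-8r^2)\le1/8$.
Let $\mathcal A:=\bigcup_i(\vx[i]+\sigma\mathcal B)$ and $\theta:=8\sigma r$.
For $\va\in\vx[i]+\sigma\mathcal B$ and $\va'\in\vx[j]+\sigma\mathcal B$, projecting $\va-\va'$ onto the direction of $\vx[i]-\vx[j]$ gives
\begin{equation}\label{eq:coarse}
\|\vx[i]-\vx[j]\|_2\le\|\va-\va'\|_2+\theta .
\end{equation}
Take a maximal subset $\mathcal A_0\subseteq\mathcal A$ whose points are at distance at least $\theta$ from each other.
Map each $\va\in\mathcal A_0$ to some $\vx[i]$ with $\va\in\vx[i]+\sigma\mathcal B$.
By \eqref{eq:coarse} this map is $2$-Lipschitz, so it has a $2$-Lipschitz extension $F:\mathbb R^p\to\mathbb R^p$.
Any $\va\in\vx[i]+\sigma\mathcal B$ is within $\theta$ of some $\va_0\in\mathcal A_0$. Using \eqref{eq:coarse} again,
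\[
\|F(\va)-\vx[i]\|_2\le\|F(\va)-F(\va_0)\|_2+\|F(\va_0)-\vx[i]\|_2\le4\theta .
\]
Define $\vw[i]:=\vx[i]-F(\vx[i]+\sigma\vg)$ if $\vg\in\mathcal B$, and $\vw[i]:=\mathbf0$ otherwise, with the same $\vg$ for all nodes. Then
\begin{equation}\label{eq:w}
\|\vw[i]\|_2\le32\sigma r,\qquad\|\Delta_e\vw\|_2\le\min\{3\ell_e,64\sigma r\}.
\end{equation}

Consider an edge $e=\{i,j\}$ with $0<\ell_e\le\sigma$. Put $\vu:=(\vx[i]-\vx[j])/\ell_e$ and
\[
\mathcal H:=\{\va:\langle F(\va)-(\vx[i]+\vx[j])/2,\vu\rangle\le0\}.
\]
By Pinsker's inequality, the laws of $\vx[i]+\sigma\vg$ and $\vx[j]+\sigma\vg$ differ by at most
$\ell_e/(2\sigma)\le1/2$ on any event. Therefore
\[
\mathbb P(\vx[i]+\sigma\vg\in\mathcal H,\ \vg\in\mathcal B)+\mathbb P(\vx[j]+\sigma\vg\notin\mathcal H,\ \vg\in\mathcal B)
\ge\tfrac12-\tfrac28=\tfrac14 .
\]
On the first event $\langle\vw[i],\vu\rangle\ge\ell_e/2$, and on the second $\langle\vw[j],\vu\rangle\le-\ell_e/2$.
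As $\vu$ is a unit vector supported on $S_e$,
\begin{equation}\label{eq:two}
\mathbb E\big(\|\vw_{S_e}[i]\|_2^2+\|\vw_{S_e}[j]\|_2^2\big)\ge\ell_e^2/16 .
\end{equation}

Apply Lemma~\ref{lem:mazur} to $\vv[i]:=\phi[i]\vw[i]$ and take expectations.
By \eqref{eq:w} and \eqref{eq:two}, an edge with $\sigma/2\le\ell_e\le\sigma$ contributes at least
$LW_e\phi_e\ell_e/(1024r)$ to the left side. On the right side, \eqref{eq:w} gives
$\|\vv[i]\|_2\le32\sigma r\phi[i]$ and
$\|\Delta_e\vv\|_2\le64\phi_e\min\{\ell_e,\sigma r\}+32\sigma r|\Delta_e\phi|$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Assume the coordinate-wise NCC with constants $K,L$,
and let $\tau\in(0,1]$ satisfy one of these conditions:
\begin{enumerate}
\item[(a)] $\tau\ge3\sqrt p/L$;
\item[(b)] $\tau\ge C\sqrt{L+\log N}/L$, and either the nonzero jump lengths are within a factor $2$ of each other or $L\ge6\log N$;
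\item[(c)] $\tau^2\ge C\sqrt{\log N}\,(\log\log N)/L$.
\end{enumerate}
Then every solution of \eqref{eq:nlasso} with $\lambda=1/K$ satisfies
\begin{equation}\label{eq:upper}
\|\hat\vx-\vx\|_\E\le60\,\tau\|\vx\|_\E+4B/\tau .
\end{equation}
\end{theorem}
\begin{proof}
We use the abbreviations
\begin{gather*}
X:=\|\vx\|_\E,\qquad Z:=\|\vz\|_\E+K\sum_{i\in\M}\|\vz[i]\|_1,\qquad m_e:=\min_{i\in e}\|\vz[i]\|_2,\\
\gamma_e:=\min\{\ell_e,\|(\Delta_e\vz)_{S_e}\|_2\},\qquad G:=\sum_{e\in\partial}W_e\gamma_e .
\end{gather*}
Of the two numbers $\ell_e$ and $\|(\Delta_e\vz)_{S_e}\|_2$, the smaller is $\gamma_e$, and the larger differs from
$\|(\Delta_e\hat\vx)_{S_e}\|_2$ by at most $\gamma_e$. Outside $S_e$, the vectors $\Delta_e\hat\vx$ and $\Delta_e\vz$ agree.
The triangle and Cauchy--Schwarz inequalities thus give, for every $e\in\E$,
\[
\|\Delta_e\hat\vx\|_2\ge\sqrt{\ell_e^2+\|\Delta_e\vz\|_2^2}-\sqrt2\,\gamma_e
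\ge(1-\tau^2)\ell_e+\tau\|\Delta_e\vz\|_2-\sqrt2\,\gamma_e .
\]
With \eqref{eq:basic}, we get $\tau Z\le\tau^2X+2B+\sqrt2\,G$. So \eqref{eq:upper} follows once we show
\begin{equation}\label{eq:goal}
G\le\tau Z/3+19\tau^2X .
\end{equation}
We have $\gamma_e\le\sum_{i\in e}\|\vz_{S_e}[i]\|_2$ and $\sum_{i\in e}\|\vz[i]\|_2\le2m_e+\|\Delta_e\vz\|_2$.
By Cauchy--Schwarz and Lemma~\ref{lem:mazur} with $\vv=\vz$, every $\D\subseteq\partial$ therefore satisfies
\begin{equation}\label{eq:cs}
\Big(\sum_{e\in\D}W_e\gamma_e\Big)^2\le\frac{3Z}L\Big(Z+2\sum_{e\in\D}W_em_e\Big).
\end{equation}

(a) Inserting $f_k=|z_k|$ into \eqref{eq:test} gives $LG\le\sqrt p\,Z$, which implies \eqref{eq:goal}.

(b) Put $Q:=\sum_{e\in\partial}W_em_e$. It suffices to prove
\begin{equation}\label{eq:Q}
Q\le4C_1Z(\log N)/L,
\end{equation}
because \eqref{eq:cs} then gives $G^2\le24C_1Z^2(L+\log N)/L^2\le(\tau Z/3)^2$ for large $C$.

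Suppose first that all nonzero jump lengths lie in $[\sigma/2,\sigma]$.
Lemma~\ref{lem:scale} with $\phi[i]=\|\vz[i]\|_2$ gives $LQ/(2r)\le C_1(Q+rZ)$.
Since $\tau\le1$, we have $L\ge Cr\ge4C_1r$, and \eqref{eq:Q} follows.

Suppose next that $L\ge6\log N$, so that $L\ge4n$ for $n:=\log_2N$. Here we use the halving idea from learning theory \cite{Lit}.
Split $\V$ into the level sets of a nonconstant coordinate $x_k$, and give the mark $k$ to all nodes outside one largest level set.
Repeat this within each part until $\vx$ is constant on all parts. Whenever a node is marked, its part is at least halved,
so it gets at most $n$ marks. Nodes with equal values get the same marks. For $e\in\partial$, some endpoint of $e$ gets a mark in $S_e$.
Let $f_k[i]:=\|\vz[i]\|_2$ if $i$ has the mark $k$, and $f_k[i]:=0$ otherwise.
Then $\|\Delta_e\vf\|_1$ is at most $n\|\Delta_e\vz\|_2$ for $e\notin\partial$, and at most $n\|\Delta_e\vz\|_2+2nm_e$ for $e\in\partial$.
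So \eqref{eq:test} gives $LQ\le n(Z+2Q)$. Hence $Q\le2nZ/L$, which implies \eqref{eq:Q}.

(c) We combine Lemma~\ref{lem:scale} over all jump lengths. Put
\[
J:=2+\log r,\qquad\beta:=1/J,\qquad\kappa:=rJ/L,\qquad R:=\tau^3L,\qquad C_0:=48C_1 .
\]
Then $\beta\le1/2$ and $r^\beta\le3$. Since $J\le22\log\log N$, we have $\kappa\le\tau^2/C_0$ for large $C$.
Let $\psi(t):=\min\{t^2,t^\beta\}$ for $t\ge0$. For $e\in\partial$, let $\sigma_e$ be the power of two with $\sigma_e/2<\ell_e\le\sigma_e$, and define
\[
\psi_e:=\psi\Big(\frac{m_e}{R\sigma_e}\Big),\qquad\Gamma:=\sum_{e\in\partial}W_e\ell_e\psi_e .
\]
For each $\sigma\in2^{\mathbb Z}$, we apply Lemma~\ref{lem:scale} to $\phi^\sigma[i]:=\psi(\|\vz[i]\|_2/(R\sigma))$, and we add the resulting inequalities.
The left sides add up to at least $L\Gamma/r$. We bound the two terms on the right in turn.

For the first term, fix $e\in\partial$ and write $t:=\sigma r/\sigma_e$. As $s^\beta\le1+\psi(s)$ for all $s\ge0$,
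\[
\phi^\sigma_e\le\Big(\frac{m_e}{R\sigma}\Big)^\beta\le3(1+\psi_e)t^{-\beta},\qquad
\min\{\ell_e,\sigma r\}\le2\ell_e\min\{1,t\}.
\]
The values $t$ form a geometric progression with ratio $2$, so
\[
\sum_\sigma t^{-\beta}\min\{1,t\}\le\frac1{1-2^{-\beta}}+\frac1{1-2^{-1/2}}\le2J+4\le4J .
\]
The first terms therefore add up to at most $24J(X+\Gamma)$.

For the second term, let $\Psi(s):=\sum_\sigma\sigma\psi(s/\sigma)$. For almost every $s>0$,
\[
\sum_\sigma\psi'(s/\sigma)\le\sum_{\sigma\ge s}\frac{2s}\sigma+\sum_{\sigma<s}\frac12\Big(\frac\sigma s\Big)^{1/2}\le6 .
\]
Thus $\Psi$ is $6$-Lipschitz, and $\Psi(0)=0$. Because $\psi$ is increasing, each edge $e=\{i,j\}$ satisfies
\[
\sum_\sigma\sigma|\Delta_e\phi^\sigma|=\big|\Psi(\|\vz[i]\|_2/R)-\Psi(\|\vz[j]\|_2/R)\big|\le6\|\Delta_e\vz\|_2/R .
\]
Likewise $\sum_\sigma\sigma\phi^\sigma[i]\le6\|\vz[i]\|_2/R$. The second terms therefore add up to at most $6rZ/R$. Altogether,
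\[
\Gamma\le24C_1\Big(\kappa(X+\Gamma)+\frac{r^2}{LR}Z\Big).
\]
Since $24C_1\kappa\le\tau^2/2\le1/2$ and $r^2/(LR)\le\kappa^2/\tau^3\le\tau/C_0^2$, we obtain
\begin{equation}\label{eq:far}
\Gamma\le\tau^2X+\tau Z/C_0 .
\end{equation}

An edge $e\in\partial$ with $m_e\ge R\sigma_e$ has $\gamma_e\le\ell_e\le\ell_e\psi_e$, so these edges contribute at most $\Gamma$ to $G$.
The other edges of $\partial$ have $m_e\le2R\ell_e$. By \eqref{eq:cs}, they contribute at most
\[
\sqrt{3Z^2/L+12\tau^3XZ}\le\sqrt{3/L}\,Z+\tau Z/6+18\tau^2X .
\]
Adding \eqref{eq:far} and using $1/L\le\kappa\le\tau^2/C_0$ proves \eqref{eq:goal}.
\end{proof}

We can now compare Theorems~\ref{thm:lower} and~\ref{thm:upper} for noiseless labels, using the trivial bound $2$ when no
$\tau\le1$ is admissible. Over graphs of arbitrary size, the worst-case relative error has order $\min\{1,\sqrt p/L\}$ for
$1\le L\le p-1$. On at most $N$ nodes, and with $L\le N-2$ as well, it has exactly the order $\eta$ in \eqref{eq:eta} if the nonzero jump lengths are within a factor $2$
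or if $L\ge6\log N$. For arbitrary signals, any prescribed relative error is guaranteed once $L$ exceeds a constant, depending only on that error, times
\[
\min\big\{\sqrt p,\ \sqrt{\log N}\,\log\log N\big\}.
\]
On the other hand, for $p,N\ge4$ the relative error can be at least $1/100$ whenever $1\le L\le\min\{\sqrt p,\sqrt{\log N}\}$.
We do not know whether the factor $\log\log N$ can be removed, or whether the rate $\eta$ remains valid for $L<6\log N$ when
the jump lengths vary widely.

\end{document}
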